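# A Fixed Power of the Leave-One-Out Likelihood Ratio Is an E-Value for Every Nonnegative Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** Leave-one-out likelihood ratios are all computed from the same data, and in general their product is not a valid measure of evidence. We consider independent observations, each predicted by a prespecified nonnegative kernel average of the others, and prove that a fixed positive power of the product has expectation at most 1. The power is an absolute constant, free of the sample size, dimension, kernel and distributions. If each ratio is first shrunk toward 1, by an amount depending only on the power, then exactly the positive powers below 1/2 have this property. For the two-sample statistic ALB of Merchant and Hart, $\frac12\exp\{c(m+n)ALB\}$ is shown to be an e-value for an absolute $c>0$. This holds for all sample sizes $m,n\ge2$ and all nonnegative kernels and bandwidths chosen from the unlabelled pooled data. A finite-sample error bound for the critical value 0 follows. The general constants are small and are not computed. When $m=n$, the explicit quantity $\exp\{[(m+n)ALB-2]/12\}$ is an e-value.

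**Keywords:** Bayes factors; cross-validation; e-values; exponential inequalities; permutation tests

## 1. Introduction

Ref. [1] compares two samples, of total size $N=m+n$, by computing for each observation a Bayes factor $B_i$ whose models are kernel estimates built from the remaining data. The average of the $\log B_i$ is called ALB. Unlike the earlier method of [2], it requires no choice of training set size. However, the geometric mean $\exp(ALB)$ can never be much larger than 2, so its authors give up a direct evidential interpretation and calibrate it by permutations.

This raises the question of how much evidence the $N$ factors contain jointly. We use the criterion of an *e-value*, a nonnegative statistic with null expectation at most 1 [3]. Like a likelihood ratio, an e-value reaches $1/\alpha$ with null probability at most $\alpha$. The product $\prod B_i$, a pseudo-Bayes factor in the sense of [4], can have exponentially large null expectation. Hölder's inequality repairs it with the power $1/N$, which gives back $\exp(ALB)$. For arbitrary leave-one-out predictors no larger power is possible.

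We show that for kernel predictors $1/N$ can be replaced by an absolute constant. No smoothness, boundedness or tail condition is needed. After shrinkage, the critical power is exactly 1/2. The general inequality is Theorem 1, and its permutation version is Theorem 2.

Standard likelihood-based e-values avoid the leave-one-out product. They split the sample and average over splits [5], or predict the observations in a chosen order [5–7]. Ref. [8] is a recent application in which leave-one-out e-values are averaged because their product is invalid. The closest general inequality that we know is that of [9]. It gives the power $1/k$ when each observation enters at most $k$ factors, and hence $1/N$ for an everywhere positive kernel. The concentration inequalities for $U$-statistics in [10] and for stable algorithms in [11] involve uniform bounds that are unavailable here. The analysis of the critical value 0 in [1] is asymptotic, and rests on the smoothness and tail assumptions of [12]. To our knowledge, no power free of the sample size and kernel was previously known to be valid.

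## 2. Methodology

### 2.1. The Test Statistic

Let $Z_1,\ldots,Z_N$ be the pooled observations from independent random samples of sizes $m,n\ge2$, listed in random order. Put $s_i=1$ if $Z_i$ belongs to the first sample and $s_i=0$ otherwise. For a kernel $L\ge0$ and bandwidth $b$, define

$$W_{ij}=\frac{L((Z_i-Z_j)/b)}{\sum_{l\ne i}L((Z_i-Z_l)/b)}\quad(j\ne i),\qquad W_{ii}=0,$$

assuming that the denominators are positive and finite. If $N_i$ is the size of the sample containing $Z_i$, the statistic of [1] is

$$ALB=\frac1N\sum_{i=1}^N\log B_i,\qquad B_i=\frac{N-1}{N_i-1}\sum_jW_{ij}1\{s_j=s_i\}.\tag{1}$$

From now on, $W$ may be any nonnegative matrix with zero diagonal and unit row sums that is determined without the labels. This covers the cross-validation bandwidth of [1], nearest-neighbor weights, and data in any space. Under the null hypothesis of equal distributions, and given the pooled data, all assignments of the labels are equally likely. We write $E_0$ and $\Pr_0$ for this conditional distribution. Each $B_i$ has $E_0B_i=1$.

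### 2.2. An Inequality for Leave-One-Out Products

A *kernel system* consists of:

- independent variables $U_1,\ldots,U_N$, $N\ge2$, with laws $P_i$ on arbitrary measurable spaces;
- fixed weights $w_{ij}\ge0$, with $w_{ii}=0$ and $\sum_jw_{ij}=1$;
- fixed measurable functions $k_{ij}\ge0$, with $\int k_{ij}(u,u')P_i(du)=1$ for all $u'$.

Its leave-one-out likelihood ratios are

$$q_i=\sum_{j\ne i}w_{ij}k_{ij}(U_i,U_j).$$

We suppress the arguments of $k_{ij}$, and also write $P_i$ for the operation of integrating out $U_i$.

Call the order of the indices *admissible* if $\sum_{i<j}w_{ij}\le2$ for every $j$. Such an order always exists, by the smallest-last rule of [13]. Indeed, any set of indices has a member that receives total weight at most 1 from that set; place it last and repeat. Define the nonnegative quantities

$$H=\sum_iP_i(\sqrt{q_i}-1)^2,\qquad V=\sum_i\min\Big\{1,\sum_{j>i}w_{ij}^2(k_{ij}-P_jk_{ij})^2\Big\}.$$

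The first is the total squared Hellinger error of the predictors, and the second measures their noise.

**Theorem 1.** *(a) For every $t\in(0,1/2)$ there are $\gamma_0\in(0,1)$ and $c>0$, depending only on $t$, such that every admissibly ordered kernel system satisfies*

$$E\Big[\prod_{i=1}^N(1-\gamma+\gamma q_i)^t\;e^{c\gamma^2(H+V)}\Big]\le1,\qquad0<\gamma\le\gamma_0.\tag{2}$$

*In particular, there is an absolute constant $c_0>0$ such that every kernel system satisfies*

$$E\Big(\prod_{i=1}^Nq_i\Big)^{c_0}\le1.\tag{3}$$

*(b) If $t\ge1/2$ and $0<\gamma\le1$, then $E\prod_i(1-\gamma+\gamma q_i)^t$ is unbounded over kernel systems.*

Inequality (3) follows from (2) because $q^\gamma\le1-\gamma+\gamma q$. Part (a) is proved in Appendices A.2–A.4, and part (b) in Section 3.

The proof divides each predictor into a part that uses earlier observations and a part that uses later ones. These generate two ordinary likelihood ratios, one running forward and one backward, which accounts for the exponent 1/2. The difficulty is that the errors of the two parts may cancel, making the full predictor much better than either. The main step, Lemma A3, shows that substantial cancellation is exponentially unlikely.

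### 2.3. Consequences for ALB

Labels with fixed group sizes are dependent, and simply conditioning on those sizes in (2) would lose a factor that grows with $N$. The next result, proved in Appendix A.5, avoids this loss. Let

$$\rho=\frac{\min(m,n)}N,\qquad\nu=\rho^2\sum_{i<j}\min(W_{ij},W_{ji})^2.$$

The quantity $\nu$ is computable from the pooled data and acts as a number of degrees of freedom. For a histogram with $k$ cells, each containing at least two observations, $\nu\ge\rho^2k/2$.

**Theorem 2.** *For every $t\in(0,1/2)$ there are $\gamma\in(0,1)$, $c>0$ and $C<\infty$, depending only on $t$, such that for all $m,n\ge2$ and all $W$,*

$$E_0\prod_{i=1}^N(1-\gamma+\gamma B_i)^t\le Ce^{-c\nu}.$$

*For $t>1/2$ and any $\gamma\in(0,1]$, the left side is unbounded over $m,n,W$.*

Take $t=1/4$, use $B_i^\gamma\le1-\gamma+\gamma B_i$, and apply Jensen's inequality. This gives absolute constants $c_1,c_2>0$ with

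$$E_0\exp(c_1N\,ALB+c_2\nu)\le2.\tag{4}$$

Thus $\frac12\exp(c_1N\,ALB)$ is an e-value. Under the null hypothesis it tends to 0 in probability whenever $\nu\to\infty$ in probability. It tends to infinity whenever ALB has a positive limit, as it does under the alternatives considered in [1]. In these circumstances it is both calibrated and consistent in the sense asked of a Bayes factor, although each validation set has size 1.

For the critical value 0, Markov's inequality and (4) give

$$\Pr\nolimits_0(ALB\ge0)\le2e^{-c_2\nu}.$$

Suppose that $p$ variables are screened by the sign of ALB, as suggested in [1]. By a union bound, the probability of retaining any null variable whose $\nu$ is at least $c_2^{-1}\log(2p/\alpha)$ is at most $\alpha$. The variables may be arbitrarily dependent.

For equal sample sizes, a short argument in Appendix A.1 gives a numerical constant.

**Proposition 1.** *If $m=n\ge2$, then for every $W$,*

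$$E_0\exp\{(N\,ALB-2)/12\}\le1.$$

*Consequently, the exact permutation $p$-value of ALB is at most $\exp\{-(N\,ALB-2)/12\}$.*

## 3. Examples

**Example 1 (proof of Theorem 1(b)).** Take three independent fair signs, with $w_{ij}=1/2$ and $k_{ij}(u,u')=1-uu'$. With probability 1/4 the signs agree, and every $q_i$ is 0. Otherwise the ratios are 2, 1 and 1. Hence

$$E\prod_i(1-\gamma+\gamma q_i)^{1/2}=\tfrac14(1-\gamma)^{3/2}+\tfrac34(1+\gamma)^{1/2}.$$

This equals 1 at $\gamma=0$, and its derivative $\frac38\{(1+\gamma)^{-1/2}-(1-\gamma)^{1/2}\}$ is positive for $\gamma>0$. By Jensen's inequality, the expectation also exceeds 1 for every $t>1/2$. Taking many independent copies makes it arbitrarily large.

**Example 2 (the last assertion of Theorem 2).** Let $m=n$ be even, and let the data form $n$ isolated pairs, with $W_{ij}=1$ for partners. For even $l$, the probability that exactly $l$ pairs have matching labels is

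$$\binom nl\binom l{l/2}2^{n-l}\Big/\binom{2n}n\ge\binom nl2^{-n},$$

because $\binom{2k}k4^{-k}$ decreases in $k$. We have $B_i\ge2$ in these pairs and $B_i=0$ in the others. Summing over even $l$ gives

$$E_0\prod_i(1-\gamma+\gamma B_i)^t\ge\frac12\left\{\frac{(1+\gamma)^{2t}+(1-\gamma)^{2t}}2\right\}^n,$$

which diverges when $t>1/2$. In particular, the exponent in Proposition 1 is within a factor of six of the best possible one.

**Example 3 (general predictors).** For independent fair signs, let $q_i=1+\prod_{j=1}^NU_j$. Each $q_i$ is a legitimate leave-one-out likelihood ratio, since $P_iq_i=1$. But $E\prod q_i^t=2^{Nt-1}$. Without a restriction on the predictors, the power $1/N$ cannot be improved.

## 4. An Application to Goodness of Fit

Let $U_1,\ldots,U_N$ be i.i.d. with density $f$ relative to a measure $\mu$, and let $L(\cdot,u')$ be a probability density for each $u'$. Put

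$$\hat f_i=\frac1{N-1}\sum_{j\ne i}L(\cdot,U_j),\qquad\hat f=\frac1N\sum_jL(\cdot,U_j),$$

and write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu$.

**Corollary 1.** *There are absolute constants $c_3,c_4>0$ such that, for every $f$, $L$ and $N\ge2$,*

$$E\left[\Big\{\prod_i\frac{\hat f_i(U_i)}{f(U_i)}\Big\}^{c_3}e^{c_4Nh^2(f,\hat f)}\right]\le1.\tag{5}$$

**Proof.** Let $\delta(u')=\int_{f=0}L(u,u')\mu(du)$. Attach an independent uniform variable $\omega_i$ on $(0,1)$ to each observation. For $0<\eta<1$, take $w_{ij}=1/(N-1)$ and

$$k_{ij}=L(U_i,U_j)/f(U_i)+\delta(U_j)\eta^{-1}1\{\omega_i\le\eta\}.$$

This kernel system has $q_i\ge\hat f_i(U_i)/f(U_i)$ and $P_i(\sqrt{q_i}-1)^2\ge h^2(f,\hat f_i)-2\sqrt\eta$. Apply (2) and let $\eta\to0$. Finally, $\sum_ih^2(f,\hat f_i)\ge Nh^2(f,\hat f)$ by convexity. ∎

For any null family $\mathcal F$ of densities, it follows that

$$\Big\{\prod_i\hat f_i(U_i)\Big/\sup_{g\in\mathcal F}\prod_ig(U_i)\Big\}^{c_3}$$

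is an e-value. So is its average over any prior for the bandwidth. This is a version of the universal test of [5] that needs neither a split nor an ordering of the data.

The selection argument of [14] also becomes available. Suppose that $\hat l$ maximizes the leave-one-out likelihood among $M$ fixed kernels. Summing (5) over the kernels and applying Jensen's inequality gives

$$Eh^2(f,\hat f^{(\hat l)})\le\frac{c_3}{c_4}\min_lE\,KL(f,\hat f_1^{(l)})+\frac{\log M}{c_4N}.$$

The Kullback–Leibler risk on the right may be infinite for light-tailed kernels [12].

## 5. Conclusions and Future Work

For nonnegative kernel predictors, using every observation for both training and validation can be paid for with a constant factor on the logarithmic scale of evidence. This gives ALB a finite-sample interpretation that is the same for all kernels, dimensions and distributions.

The bounds are conservative, and the permutation test remains preferable at ordinary significance levels. We have not found the best constant in (3), where there is no shrinkage, nor settled the endpoint $t=1/2$ in Theorem 2. It would also be useful to have a permutation version for testing independence of two continuous variables.

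## Appendix A

Hölder's inequality will repeatedly be used in the following form:

$$Ee^{A_l/C_l}\le1\text{ for all }l\quad\Longrightarrow\quad E\exp\Big(\sum_lA_l\Big/C\Big)\le1\text{ for all }C\ge\sum_lC_l.\tag{A1}$$

### Appendix A.1. Proof of Proposition 1

Put $\sigma_i=2s_i-1$. By (1),

$$N\,ALB=\sum_i\log\{1+\sigma_i(W\sigma)_i\}+N\log\frac{N-1}{N-2},$$

and the last term is at most 2. Generate the labels by choosing a uniform perfect matching, and then giving each pair opposite signs with an independent fair orientation. Condition on the matching. By the smallest-last rule, order the pairs so that each receives total weight at most 2 from earlier pairs.

Let $u_i$ and $v_i$ be the contributions to $(W\sigma)_i$ from earlier and later pairs. The partner of $i$ contributes a nonpositive amount to $\sigma_i(W\sigma)_i$. Since $\log(1+x)\le x-0.3x^2$ on $[-1,1]$, we have $N\,ALB-2\le F+G$, where

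$$F=\sum_i(\sigma_iu_i-0.6u_iv_i)-0.3\|u\|^2,\qquad G=\sum_i\sigma_iv_i-0.3\|v\|^2.$$

The sum in $F$ is a martingale in the orientations. For the pair $(j,j')$, the predictable coefficient of $\sigma_j$ is

$$u_j-u_{j'}-0.6\sum_{i\text{ earlier}}u_i(W_{ij}-W_{ij'}).$$

The square of the last sum is at most $2\sum_iu_i^2(W_{ij}+W_{ij'})$. The coefficients therefore have Euclidean norm at most $1.6\sqrt2\,\|u\|$. From $\cosh x\le e^{x^2/2}$ we obtain $Ee^{0.3F/2.56}\le1$.

The sum in $G$ is a martingale in the reverse order, with coefficients of norm at most $\sqrt2\,\|v\|$. Thus $Ee^{0.3G}\le1$. Apply (A1), noting that $3.56/0.3<12$. ∎

### Appendix A.2. Martingale Inequalities

Adapting the exponential stochastic inequality notation of [15], write $A\preceq B$ if $Ee^{(A-B)/C}\le1$ for some constant $C>0$. This constant may depend on the tolerances and truncation levels displayed, but never on $N$, the system or $\gamma$. The relation is implied by $A\le B$. By (A1), such relations can be added, chained and multiplied by positive constants.

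In the next two lemmas, $E_{k-1}$ denotes conditional expectation in an arbitrary finite filtration.

**Lemma A1.** *(i) If $Y_k$ are martingale differences with $|Y_k|\le A$, then $\sum Y_k\preceq\varepsilon\sum E_{k-1}Y_k^2$ for every $\varepsilon>0$.*

*(ii) If $Y_k\in[0,A]$ are adapted, then $\sum Y_k\preceq2\sum E_{k-1}Y_k$ and $\sum E_{k-1}Y_k\preceq2\sum Y_k$.*

*(iii) Put $\psi(y)=\min(y^2,\gamma^{-2})$ and $\phi(y)=\min(y^2,|y|/\gamma)$. For each $\tau\in(0,1)$ there is $\kappa\in(0,1)$, depending only on $\tau$, such that martingale differences with $\gamma Y_k\ge-1/2$ satisfy*

$$E\exp\Big(\tau\sum_k\big[\log(1+\gamma Y_k)+\kappa\gamma^2\{\psi(Y_k)+E_{k-1}\phi(Y_k)\}\big]\Big)\le1.$$

**Proof.** For (i), use $E_{k-1}e^{\lambda Y_k}\le\exp(\lambda^2E_{k-1}Y_k^2)$ with $\lambda=\min(\varepsilon,1/A)$. For (ii), apply (i) to $\pm(Y_k-E_{k-1}Y_k)$ with $\varepsilon=1/(2A)$.

For (iii), on $x\ge-1/2$ the function $1+\tau x-(1+x)^\tau$ is at least a positive multiple of $\min(x^2,|x|)$. Also, $(1+x)^\tau\min(x^2,1)\le2\min(x^2,|x|)$. Hence, for small $\kappa$,

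$$(1+x)^\tau e^{\tau\kappa\min(x^2,1)}\le1+\tau x-\tau\kappa\min(x^2,|x|).$$

Set $x=\gamma Y_k$, take conditional expectations and iterate. ∎

**Lemma A2.** *For each $a$ in a finite set, let $(g_{ak})_k$ be martingale differences in a common filtration. Suppose that*

$$\sum_k(|g_{ak}|+E_{k-1}|g_{ak}|)\le A\text{ for all }a,\qquad\sum_a|g_{ak}|\le A\text{ for all }k.$$

*Then $M_a=\sum_kg_{ak}$ satisfies $\sum_aM_a^2\preceq2\sum_{a,k}g_{ak}^2$ and $\sum_{a,k}g_{ak}^2\preceq2\sum_aM_a^2$.*

**Proof.** Let $M_{ak}$ be the partial sums, and put $t_{ak}=E_{k-1}|g_{ak}|/A$. Use either of the predictable weights

$$\omega_{ak}=1+\sum_{l\le k}t_{al}\qquad\text{or}\qquad\omega_{ak}=2-\sum_{l\le k}t_{al}.$$

Both lie in $[1,2]$. With $\omega_a$ denoting the final weight, summation by parts gives

$$\sum_a\omega_aM_a^2=\sum_{a,k}\omega_{ak}g_{ak}^2+\sum_kY_k\pm I,$$

where

$$Y_k=2\sum_a\omega_{ak}M_{a,k-1}g_{ak},\qquad I=\sum_{a,k}t_{ak}M_{a,k-1}^2,$$

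and the plus sign belongs to the increasing weights. The $Y_k$ are martingale differences bounded by $4A^2$. By the Cauchy–Schwarz inequality, $\sum E_{k-1}Y_k^2\le16A^2I$. Lemma A1(i) therefore gives $\pm\sum Y_k\preceq I$. The decreasing weights now yield the first assertion, and the increasing weights the second. ∎

### Appendix A.3. Control of Cancellation

We use the forward filtration $\sigma(U_1,\ldots,U_k)$ and the backward filtration $\sigma(U_k,\ldots,U_N)$. In either one, the conditional mean of an adapted variable at the step that reveals $U_k$ is obtained by applying $P_k$.

**Lemma A3.** *Let the order be admissible. For $i<j$, let $\zeta_{ij}$ be a function of $U_i,\ldots,U_j$ such that*

$$P_j\zeta_{ij}=0,\qquad P_i|\zeta_{ij}|\le2w_{ij},\qquad\sum_{j>i}(|\zeta_{ij}|+P_j|\zeta_{ij}|)\le A.$$

*Let $\theta_i$ be a function of $U_1,\ldots,U_i$ with $|\theta_i|\le A$. Put $z_i=\sum_{j>i}\zeta_{ij}$ and $Q=\sum_{i<j}\zeta_{ij}^2$. Then, for every $\varepsilon>0$,*

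$$Q\preceq16\sum_iz_i^2,\qquad-\sum_i\theta_iz_i\preceq\varepsilon\Big(\sum_i\theta_i^2+Q\Big).$$

**Proof.** The column sums of $|\zeta_{ij}|$ need not be bounded, so we stop them at a level $\ell>4$. Define

$$O_{ij}=1\Big\{\sum_{i<l<j}|\zeta_{lj}|>\ell\Big\},\qquad J_j=1\Big\{\sum_{l<j}|\zeta_{lj}|>\ell\Big\},\qquad\zeta^\circ_{ij}=\zeta_{ij}(1-O_{ij}).$$

The indicator $O_{ij}$ depends only on $U_{i+1},\ldots,U_j$, and $O_{ij}\le J_j$. The sum $\sum_i|\zeta^\circ_{ij}|$ is at most $\ell+A$, and exceeds $\ell$ when $J_j=1$.

*Few columns are stopped.* For fixed $j$, the variables $e_{ij}=|\zeta^\circ_{ij}|-P_i|\zeta^\circ_{ij}|$ are backward martingale differences. Admissibility gives $\sum_iP_i|\zeta^\circ_{ij}|\le4$. We also have

$$\sum_j|e_{ij}|\le2A,\qquad\sum_i(|e_{ij}|+P_i|e_{ij}|)\le\ell+A+12.$$

By Lemma A2,

$$(\ell-4)^2\sum_jJ_j\le\sum_j\Big(\sum_ie_{ij}\Big)^2\preceq2\sum_{i<j}e_{ij}^2\le2Q+2\sum_{i<j}P_i\zeta_{ij}^2\preceq6Q.$$

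The last step is Lemma A1(ii), applied backward to $\sum_j\zeta_{ij}^2\le A^2$.

*Little is lost by stopping.* Put

$$r_i=\sum_{j>i}\{|\zeta_{ij}|O_{ij}+P_j(|\zeta_{ij}|O_{ij})\}\in[0,A].$$

This variable is backward adapted. Since $O_{ij}$ does not involve $U_i$,

$$P_ir_i\le2\sum_{j>i}w_{ij}(J_j+P_jJ_j).$$

Apply Lemma A1(ii) backward to $r_i$, and then forward to $J_j$. This gives

$$\sum_ir_i\preceq8\sum_j(J_j+P_jJ_j)\preceq24\sum_jJ_j\preceq\frac{144\,Q}{(\ell-4)^2}.\tag{A2}$$

*The stopped rows.* For fixed $i$, the variables $g_{ij}=\zeta^\circ_{ij}-P_j\zeta^\circ_{ij}$ are forward martingale differences. They satisfy

$$\sum_j|g_{ij}-\zeta_{ij}|\le r_i,\quad\sum_j|g_{ij}|\le A,\quad\sum_jP_j|g_{ij}|\le2A,\quad\sum_i|g_{ij}|\le2(\ell+A).$$

With $M_i=\sum_jg_{ij}$, Lemma A2 gives

$$Q\le2\sum g_{ij}^2+2A\sum r_i\preceq4\sum M_i^2+2A\sum r_i\le8\sum z_i^2+10A\sum r_i.$$

By (A2), we can choose $\ell$, depending only on $A$ and $\varepsilon$, so that $10A\sum r_i\preceq Q/2$ and $A\sum r_i\preceq\varepsilon Q$. The first assertion follows.

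Finally, the forward martingale differences $Y_j=-\sum_{i<j}\theta_ig_{ij}$ are bounded by $2A(\ell+A)$. By the Cauchy–Schwarz inequality,

$$\sum_jP_jY_j^2\le2(\ell+A)\sum_{i<j}\theta_i^2P_j|g_{ij}|\le4A(\ell+A)\sum_i\theta_i^2.$$

Lemma A1(i) gives $-\sum\theta_iM_i\preceq\varepsilon\sum\theta_i^2$. Since $\sum\theta_i(M_i-z_i)\le A\sum r_i$, the second assertion follows. ∎

### Appendix A.4. Proof of Theorem 1(a)

Choose $\tau\in(2t,1)$, take $\kappa$ from Lemma A1(iii), and set

$$\varepsilon=\kappa/8,\qquad K=384/\varepsilon^2,\qquad R=16K/\varepsilon.$$

Let $\gamma\le1/R$ be small enough that $|(1+\gamma x)^{-2}-1|\le\varepsilon$ for $|x|\le2R$. Below, $C$ denotes constants depending only on $t$.

**Step 1: Forward and backward parts.** Write

$$a_{ij}=w_{ij}k_{ij},\qquad v_i=\sum_{j>i}a_{ij},\qquad\bar v_i=E(v_i\mid U_i).$$

For $j>i$, define the following functions of $(U_i,U_j)$:

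$$a^*_{ij}=a_{ij}1\{a_{ij}>K\text{ or }\bar v_i>K\},\qquad a'_{ij}=a_{ij}-a^*_{ij}+P_ia^*_{ij},\qquad\xi_{ij}=a'_{ij}-P_ja'_{ij}.$$

Then $0\le a'_{ij}\le K+1$, $P_ia'_{ij}=w_{ij}$ and $\sum_{j>i}P_ja'_{ij}\le K+1$. It follows that $P_i\xi_{ij}=P_j\xi_{ij}=0$ and, with $x^-=\max(-x,0)$,

$$|\xi_{ij}|\le2K,\quad\sum_{j>i}\xi_{ij}^-\le2K,\quad\sum_{j>i}P_j|\xi_{ij}|\le4K,\quad P_i|\xi_{ij}|\le2w_{ij}.\tag{A3}$$

Put $v_i^*=\sum_{j>i}a^*_{ij}$ and $d_i=P_iv_i^*\in[0,1]$. We have $q_i=1+\alpha_i+\beta_i$, where

$$\alpha_i=\sum_{j<i}a_{ij}+\sum_{j>i}P_ja'_{ij}-1,$$

$$\beta_i=v_i-\sum_{j>i}P_ja'_{ij}=\sum_{j>i}\xi_{ij}+v_i^*-d_i.$$

The $\alpha_i\ge-1$ are forward martingale differences, and the $\beta_i\ge-2K$ are backward martingale differences. Define $\Gamma$ and $\Lambda$ by

$$\gamma^2\Gamma(\alpha,\beta)=\log\{1+\gamma(\alpha+\beta)\}-\log(1+\gamma\alpha)-\log(1+\gamma\beta),$$

$$\Lambda=\sum_i\{\psi(\alpha_i)+\psi(\beta_i)+P_i\phi(\alpha_i)+P_i\phi(\beta_i)\}.$$

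We shall prove that

$$\sum_i\Gamma(\alpha_i,\beta_i)\preceq4\varepsilon\Lambda,\qquad H+V\preceq C\Lambda.\tag{A4}$$

**Step 2: The removed mass.** The sum $D=\sum_id_i=\sum_j\sum_{i<j}P_ia^*_{ij}$ consists of independent terms, indexed by $j$, that lie in $[0,2]$. Hence $ED\preceq2D$. Moreover,

$$v_i^*\le v_i1\{v_i>K/4\}+(K/4)1\{\bar v_i>K\},\qquad K\Pr(\bar v_i>K)\le Ed_i.$$

If $v_i>K/4$, then $\max(\alpha_i,\beta_i)\ge(v_i-1)/2\ge v_i/4$. In that case $\phi(\alpha_i)+\phi(\beta_i)\ge Kv_i/64$. Applying $P_i$ and summing gives $D\le64\Lambda/K+ED/4$, and therefore

$$D\preceq128\Lambda/K.\tag{A5}$$

For $\tilde v_i=\min(v_i^*,2R)$, Lemma A1(ii), applied backward, also gives

$$\sum_i\tilde v_i\preceq2D.\tag{A6}$$

**Step 3: Truncation.** Put $\hat\alpha=\min(\alpha,R)$ and $\hat\beta=\min(\beta,R)$. For $\alpha,\beta\ge-2K$, we have $\hat\alpha^2\le\psi(\alpha)$ and $\hat\beta^2\le\psi(\beta)$. Also,

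$$\Gamma(\alpha,\beta)=-\int_0^\alpha\!\!\int_0^\beta\{1+\gamma(x+y)\}^{-2}\,dy\,dx.$$

The difference $\Gamma(\alpha,\beta)-\Gamma(\hat\alpha,\hat\beta)$ is nonpositive unless one argument exceeds $R$ and the other is negative. If, say, $\alpha>R$ and $\beta<0$, it is at most

$$2K\int_0^\alpha(1/2+\gamma x)^{-2}dx\le8K\min(\alpha,1/\gamma)\le\varepsilon\psi(\alpha)/2.$$

Our choice of $\gamma$ gives $\Gamma(\hat\alpha,\hat\beta)\le-\hat\alpha\hat\beta+\varepsilon|\hat\alpha\hat\beta|$. Thus

$$\sum_i\Gamma(\alpha_i,\beta_i)\le-\sum_i\hat\alpha_i\hat\beta_i+\varepsilon\Lambda.\tag{A7}$$

**Step 4: The cross term.** Let

$$\zeta_{ij}=\xi_{ij}1\Big\{\sum_{i<l<j}|\xi_{il}|\le R\Big\}.$$

By (A3), Lemma A3 applies with $A=2R$ and $\theta_i=\hat\alpha_i$. Let $z_i$ and $Q$ be as in that lemma.

Call row $i$ *long* if $\sum_{j>i}|\xi_{ij}|>R$. In a long row, (A3) gives

$$R-4K\le z_i\le R+2K,\qquad R-5K\le\hat\beta_i\le R,$$

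so $|z_i-\hat\beta_i|\le7K\le\varepsilon\hat\beta_i$. In any other row, $-2K\le z_i\le R$ and $\beta_i=z_i+v_i^*-d_i$. In both cases,

$$-d_i-\varepsilon|\hat\beta_i|\le\hat\beta_i-z_i\le\tilde v_i+\varepsilon|\hat\beta_i|.\tag{A8}$$

Since $\hat\alpha_i\ge-1$ and $d_i\le1$, it follows that

$$\hat\alpha_i(z_i-\hat\beta_i)\le\varepsilon(\hat\alpha_i^2+\hat\beta_i^2)+d_i/\varepsilon+\tilde v_i.$$

By (A5), (A6) and the choice of $K$,

$$\sum_i\hat\alpha_i(z_i-\hat\beta_i)\preceq2\varepsilon\Lambda.\tag{A9}$$

Inequality (A8) also gives $z_i^2\le3(4\hat\beta_i^2+d_i+2R\tilde v_i)$. Hence $\sum z_i^2\preceq C\Lambda$, and the first part of Lemma A3 gives $Q\preceq C\Lambda$. The second part, with a sufficiently small tolerance, now gives $-\sum\hat\alpha_iz_i\preceq\varepsilon\Lambda$. Together with (A7) and (A9), this proves the first relation in (A4).

**Step 5: The terms $H$ and $V$.** For $x\ge-1$, we have $(\sqrt{1+x}-1)^2\le\min(x^2,|x|)$. Therefore $H\le4\Lambda$. Next,

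$$\sum_{j>i}|a_{ij}-P_ja_{ij}-\xi_{ij}|\le v_i^*+d_i+E(v_i^*\mid U_i)+Ed_i.$$

Also, $\min(1,\sum_j\xi_{ij}^2)\le\sum_j\zeta_{ij}^2+\hat\beta_i^2$, because $\hat\beta_i\ge1$ in a long row. Consequently,

$$V\le2Q+2\Lambda+2\sum_i\big[\tilde v_i+d_i+\min\{1,E(v_i^*\mid U_i)\}+Ed_i\big].$$

By Lemma A1(ii), $\sum_i\min\{1,E(v_i^*\mid U_i)\}\preceq2ED$. Steps 2 and 4 now give $V\preceq C\Lambda$, which completes (A4).

**Step 6: Conclusion.** Since $4\varepsilon=\kappa/2$, (A4) supplies $c'>0$ and $C$, both independent of $\gamma$, such that

$$G=\sum_i\Gamma(\alpha_i,\beta_i)+c'(H+V)-\kappa\Lambda$$

satisfies $Ee^{G/C}\le1$. Let $G_\alpha$ and $G_\beta$ be the sums in Lemma A1(iii), formed forward from $\alpha_i$ and backward from $\beta_i$. Then $Ee^{\tau G_\alpha}\le1$, $Ee^{\tau G_\beta}\le1$, and

$$\sum_i\log(1-\gamma+\gamma q_i)+c'\gamma^2(H+V)=G_\alpha+G_\beta+\gamma^2G.$$

For all sufficiently small $\gamma$, we have $2/\tau+C\gamma^2\le1/t$. Thus (A1) proves (2), with $c=tc'$. ∎

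### Appendix A.5. Proof of Theorem 2

The idea is to erase a small random fraction of the labels equal to 1 within a reserved set of indices. This conceals the constraint on their total, and the term $V$ in (2) pays for the added noise.

Assume $m\le n$, so that $\rho=m/N\le1/2$. Put

$$g_i=\frac{s_i-\rho}{\rho(1-\rho)},\qquad S_i=g_i\sum_jW_{ij}(s_j-\rho)\ge-1.$$

By (1), $B_i=\chi_i(1+S_i)$ with $1\le\chi_i\le N_i/(N_i-1)$, and $\prod\chi_i\le16$. It therefore suffices to bound $E_0\prod(1+\gamma S_i)^t$.

Choose $t<t_1<t_2<1/2$, an integer $r\ge4$, and $\lambda\in(0,1)$ such that $\lambda t_1(r-1)/r=t$. Fix $0<\gamma_2\le\min\{1/4,\gamma_0(t_2)/2\}$ so small that $\gamma=\gamma_2t_2/t_1<1$. Define

$$F_1(x)=t_1\log(1+\gamma x),\qquad F_2(x)=t_2\log(1+\gamma_2x).$$

By concavity, $F_2\ge F_1$ on $[-1,\infty)$, strictly except at 0. Since $t_2>t_1$, the ratio $\{F_2(x)-F_1(x)\}/\log(3+x)$ is bounded away from 0 on $[1,\infty)$.

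We may assume $N\ge2r$. Smaller values are covered by enlarging $C$, since $B_i\le N$ and $\nu\le N$.

**Step 1: Reserved sets.** At least half of the columns of $W$ have sum at most 2. Among their indices choose disjoint sets $R_1,\ldots,R_r$, each of size $\lfloor N/(2r)\rfloor$. Let $R_0$ contain all remaining indices. Define

$$I_1=(R_0\cup R_1)^c,\qquad I_p=R_p^c\quad(2\le p\le r).$$

Every index belongs to exactly $r-1$ of the sets $I_p$.

Fix $p$. Place $R_0$ first, in smallest-last order, and $R_p$ last. This order is admissible for $W$.

**Step 2: An independent system.** Let $0<\delta\le1/3$. For $j\in R_p$, put $y_j=s_je_j/(1-\delta)$, where the $e_j$ are Bernoulli$(1-\delta)$ variables, independent of each other and of $s$. For other $j$, put $y_j=s_j$.

Temporarily give the $s_j$ independent Bernoulli$(\rho)$ distributions. The $y_j$ then form a kernel system with weights $W$ and

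$$k_{ij}=1+\tfrac12g_i(y_j-\rho)\quad(i\in I_p),\qquad k_{ij}=1\quad(i\notin I_p).$$

These functions are nonnegative because $0\le y_j\le3/2$ and $\rho\le1/2$. For $i\in I_p$, let

$$S_i'=g_i\sum_jW_{ij}(y_j-\rho)\ge-2,\qquad V_i=\min\Big\{1,\tfrac14g_i^2\sum_{j>i}W_{ij}^2(y_j-\rho)^2\Big\}.$$

Theorem 1, with shrinkage $2\gamma_2$, gives a constant $c'>0$, depending only on $t$, such that

$$Ee^Y\le1,\qquad Y=\sum_{i\in I_p}\{F_2(S_i')+c'V_i\}.\tag{A10}$$

**Step 3: The cost of erasure.** Condition on $s$, and put $v_i=g_i^2\sum_{j\in R_p}W_{ij}^2s_j$. Then $S_i'$ has mean $S_i$ and variance at most $2\delta v_i$. We have $\sqrt{v_i}\le1+S_i$ if $s_i=1$, and $\sqrt{v_i}\le2$ otherwise. In both cases $v_i\le(3+S_i)^2$.

Since $\gamma_2(3+S_i)\le1+\gamma_2S_i$, the ratio $T=(1+\gamma_2S_i')/(1+\gamma_2S_i)$ has mean 1 and variance at most $2\delta\min(1,v_i)$. It is at least $1/(3+S_i)$. Considering $T\ge1/2$ and $T<1/2$ separately gives

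$$T-1-\log T\le4(T-1)^2\log(3+S_i).$$

Hence

$$F_2(S_i)-E\{F_2(S_i')\mid s\}\le8\delta\min(1,v_i)\log(3+S_i).\tag{A11}$$

A label 1 that is not erased has $y_j-\rho\ge1/2$. Also, $\min(1,x)\ge x\min(1,v)/v$ for $0\le x\le v$. Finally, $|g_i|\ge1$ and $|y_j-\rho|\ge\rho$ always. These facts give

$$E(V_i\mid s)\ge\frac{1-\delta}{16}\min(1,v_i),\qquad V_i\ge\frac{\rho^2}4\sum_{j>i}W_{ij}^2.$$

Choose $\delta$, depending only on $t$, so small that the right side of (A11) is at most $\frac12c'E(V_i\mid s)$ when $S_i\le1$, and at most $F_2(S_i)-F_1(S_i)$ when $S_i>1$. Then, for every $s$,

$$E(Y\mid s)\ge\sum_{i\in I_p}F_1(S_i)+\frac{c'}8\nu_p,\qquad\nu_p=\rho^2\sum_{i\in I_p}\sum_{j>i}W_{ij}^2.\tag{A12}$$

**Step 4: Conditioning on the sample sizes.** The permutation law is the independent law conditioned on $\sum s_j=m$. The resulting density of $y$, relative to its independent law, is

$$\Delta(y)=\frac{\Pr(\sum s_j=m\mid y)}{\Pr(\sum s_j=m)}.$$

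By Stirling's bounds, the denominator is at least $\{8N\rho(1-\rho)\}^{-1/2}$.

Let $k$ be the number of zeros of $y$ in $R_p$. Given $y$, the number of erased ones is binomial, with $k$ trials and success probability

$$\pi=\frac{\rho\delta}{1-\rho+\rho\delta}\in[\rho\delta,1/2].$$

Its largest point probability is at most an absolute constant times $(k\pi)^{-1/2}$. Thus $\Delta\le C$ when $k\ge|R_p|/4$. By Hoeffding's inequality, the opposite event has probability at most $e^{-|R_p|/8}$ under the independent law, and $\Delta\le\sqrt{2N}$ always. Since $|R_p|\ge N/(4r)$, it follows that $\|\Delta\|_{1/(1-\lambda)}\le C$.

Jensen's inequality, Hölder's inequality and (A10) now give

$$E_0e^{\lambda E(Y\mid s)}\le E(\Delta e^{\lambda Y})\le C.\tag{A13}$$

**Step 5: Combining the systems.** Because $r\ge4$, any two indices lie together in some $I_p$ with $p\ge2$. Hence $\sum_p\nu_p\ge\nu$. Insert (A12) into (A13), and apply Hölder's inequality over $p=1,\ldots,r$. This yields

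$$E_0\exp\Big\{\frac{\lambda(r-1)}r\sum_iF_1(S_i)+\frac{\lambda c'}{8r}\nu\Big\}\le C.$$

The first term in the exponent is $t\sum_i\log(1+\gamma S_i)$, as required. The assertion for $t>1/2$ was proved in Example 2. ∎
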